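# COMPUTABLE ERROR BOUNDS FOR EXTREME RITZ SUBSPACES IN WEIGHTED GOLUB-KAHAN-LANCZOS BIDIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted Golub-Kahan-Lanczos algorithms approximate left and right eigenvectors of a product of two symmetric positive definite matrices by means of square and rectangular bidiagonal matrices. We ask what the differences between these approximations reveal about their errors. We work in exact arithmetic, with weighted angles, and with the eigenvalues present in the initial vector. For the ℓ largest eigenvalues, the largest angle between a Ritz subspace and any later one never exceeds its true error. The same holds for the ℓ smallest eigenvalues if the later subspace comes from a square matrix. These lower bounds need no spectral information, are nondecreasing in the delay, and are the best that the computed bidiagonal entries allow. If a point separating the wanted Ritz values from the unwanted eigenvalues is known, we also find the best bounds for the angle between each wanted eigenvector and any subspace of the computed space. The results are applied to the linear response eigenvalue problem.

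**Key words.** weighted Golub-Kahan-Lanczos bidiagonalization, Ritz subspace, principal angles, a posteriori error bound, linear response eigenvalue problem

**AMS subject classifications.** 65F15, 15A18, 15A42

## 1. Introduction

For symmetric positive definite $K$ and $M$, the weighted Golub-Kahan-Lanczos (wGKL) algorithms of Zhong and Xu [15] compute a $K$-orthonormal basis, an $M$-orthonormal basis, and a bidiagonal matrix that links them. After $k$ steps, both the square matrix $B_k$ and the rectangular matrix $[\,B_k\ \ \beta_ke_k\,]$ provide left and right Ritz vectors of $MK$. It is observed in [15, Remark 3.4] that the rectangular matrix gives better Ritz values for the large eigenvalues, and the square one for the small eigenvalues.

The Ritz subspaces of these matrices differ by angles that are cheap to compute. In this paper we ask whether these angles bound the angles to the exact invariant subspaces. For general nested trial spaces they do not, and for individual non-extreme Ritz vectors they do not even in wGKL (Example 3).

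For a group of extreme eigenvalues they do. Theorem 3.1 shows that the angles to a later Ritz subspace give a lower bound for the error, on the left and on the right. This holds for the largest angle, for every even Schatten norm of the tangents, and for the product of the secants. The bound is the infimum of the error over all problems that produce the same bidiagonal entries. The two shapes have different roles: for the largest eigenvalues the optimal comparison uses every computed entry, while for the smallest it must use the last square matrix.

An upper bound requires spectral information. Given a point between the wanted Ritz values and the unwanted eigenvalues, Theorem 3.4 determines, up to closure, all possible values of each wanted eigenvalue together with the part of its eigenvectors in the computed spaces. This yields the best upper bound for each eigenvector, and a bound for the sine of the largest subspace angle that is within a factor $\sqrt\ell$ of the best.

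The model for such results is the conjugate gradient method. There, later iterates give lower bounds for the error [6, 12], and Gauss and Gauss-Radau rules enclose its energy norm [5]. For eigenvalues, the corresponding enclosures are those of Ritz and Lehmann [1, 8]. For eigenvectors, the standard a posteriori results are upper bounds in terms of residuals and gaps, due to Davis and Kahan [2] and sharpened by Nakatsukasa [9], or in terms of eigenvalue bounds [13]. Moment bounds for the overlap of one trial vector with an eigenvector are used in quantum chemistry [14]. The estimates in [10] and [15, Theorem 3.2] involve the exact spectrum.

The closest lower bound we know that needs no spectral information follows from an identity in [15] and concerns one vector (Remark 3.3). We have not found an optimal bound of this kind for vectors or subspaces. Two of our tools are classical: varying the last entry of a Jacobi matrix [4], and describing all continuations of a moment sequence in the manner of Markov and Krein [7].

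Section 2 defines the Ritz subspaces. Section 3 proves the bounds and treats the linear response problem. Section 4 gives examples, and Section 5 concludes.

Throughout, arithmetic is exact, $\|\cdot\|$ is the 2-norm, and $e_j$ is the $j$th coordinate vector. Short coordinate vectors are padded with zeros. Angles between right vectors are taken in the inner product $y^TKy'$, and angles between left vectors in $x^TMx'$. A Jacobi matrix is a symmetric tridiagonal matrix with positive off-diagonal entries. The divided difference of $F$ is $F[a,b]$, with $F[a,a]=F'(a)$.

## 2. Ritz subspaces of the wGKL algorithms

Let $y_1^TKy_1=1$ and $x_0=0$. The upper bidiagonal algorithm of [15] computes

$$\alpha_jx_j=Ky_j-\beta_{j-1}x_{j-1},\qquad \beta_jy_{j+1}=Mx_j-\alpha_jy_j,$$

where $\alpha_j>0$ and $\beta_j>0$ normalize $x_j$ and $y_{j+1}$. Let $n$ be the step at which it terminates with $\beta_n=0$. Then

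$$KY=XB,\qquad MX=YB^T,\qquad Y^TKY=X^TMX=I_n, \tag{2.1}$$

where $B$ is upper bidiagonal with diagonal entries $\alpha_j$ and superdiagonal entries $\beta_j$. We write $X_k,Y_k$ for the first $k$ columns of $X,Y$, and $B_k$ for the leading $k\times k$ block of $B$. The lower bidiagonal algorithm is obtained by interchanging $K$ and $M$, so all results apply to it as well.

The singular values $\lambda_i$ of $B$ are distinct. If $\phi_i,\psi_i$ are the left and right singular vectors, then $\xi_i=Y\psi_i$ and $\eta_i=X\phi_i$ are right and left eigenvectors of $MK$ for $\lambda_i^2$. The $\lambda_i^2$ are the eigenvalues whose eigenspaces are not $K$-orthogonal to $y_1$, and *eigenvalue* will always mean one of these. If $MK$ has simple spectrum and $y_1$ is generic, they are all the eigenvalues.

Fix $\ell<n$. We consider two cases:

- **(L)** the $\ell$ largest eigenvalues are wanted;
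- **(S)** the $\ell$ smallest eigenvalues are wanted.

In each case, eigenvalues and positive singular values are numbered *starting from the wanted end*.

List the entries of $B$ in the order in which they are computed,

$$(b_1,b_2,\dots,b_{2n-1})=(\alpha_1,\beta_1,\alpha_2,\dots,\alpha_n),$$

and let $C_r$ be the leading block that contains $b_1,\dots,b_r$:

$$C_{2k-1}=B_k,\qquad C_{2k}=[\,B_k\ \ \beta_ke_k\,].$$

For $r\ge2\ell-1$, take the left and right singular subspaces of $C_r$ for its $\ell$ wanted positive singular values. Their images under $X$ and $Y$ are the *Ritz subspaces* $\mathcal X_r$ and $\mathcal Y_r$. The exact invariant subspaces are $\mathcal X=\mathcal X_{2n-1}$ and $\mathcal Y=\mathcal Y_{2n-1}$. The letter $\mathcal Z$ stands for either $\mathcal X$ or $\mathcal Y$.

**LEMMA 2.1.** *The angles between $\mathcal Z_r$ and $\mathcal Z_s$ are the Euclidean angles between the corresponding singular subspaces of $C_r$ and $C_s$. Every upper bidiagonal matrix with positive entries $b_j$ occurs as $B$ for some $K,M,y_1$.*

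*Proof.* The first claim follows from the orthogonality relations in (2.1). For the second, take $K=I$, $M=B^TB$, and $y_1=e_1$. Then (2.1) holds with $Y=I$ and $X=B^{-1}$. ∎

We therefore work with coordinates. Let $J_r=C_r^TC_r$ for right subspaces and $J_r=C_rC_r^T$ for left subspaces. This is a Jacobi matrix, whose order we denote by $d_r$.

Recall that a Jacobi matrix has simple eigenvalues, and that its eigenvectors have nonzero first and last entries. Its eigenvalues strictly interlace those of the matrix obtained by deleting the first or the last row and column [11].

**LEMMA 2.2.** *Let $J$ be a Jacobi matrix of order $d$ with characteristic polynomial $\chi$, and let $\gamma$ be the product of its superdiagonal entries.*

(i) *If $\chi=\pi q$ and $\deg\pi=\ell$, the invariant subspace for the zeros of $\pi$ is $\{q(J)p(J)e_1:\deg p<\ell\}$.*

(ii) *If the leading $d'\times d'$ block of $J$ agrees with a Jacobi matrix $\tilde J$ except possibly in the last diagonal entry, then $z(J)e_1=z(\tilde J)e_1$ for polynomials $z$ of degree less than $d'$.*

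(iii) *If $\deg z<d$, then $e_d^T(xI-J)^{-1}z(J)e_1=\gamma z(x)/\chi(x)$.*

*Proof.* Part (i) follows by expanding $e_1$ in eigenvectors. For $j<d'$, the vector $J^je_1$ involves only the entries common to $J$ and $\tilde J$, which gives (ii). The matrix $(xI-J)^{-1}(z(x)I-z(J))$ is a polynomial in $J$ of degree at most $d-2$, so its $(d,1)$ entry vanishes. The $(d,1)$ entry of $(xI-J)^{-1}$ is $\gamma/\chi(x)$, and (iii) follows. ∎

## 3. Error bounds for the Ritz subspaces

### 3.1. Lower bounds

For two $\ell$-dimensional subspaces with principal angles $\theta_1,\dots,\theta_\ell$, let $\Phi$ be any one of

$$\max_j\theta_j,\qquad \Big(\sum_j\tan^{2p}\theta_j\Big)^{1/(2p)}\quad(p=1,2,\dots),\qquad \prod_j\sec\theta_j. \tag{3.1}$$

Put $\hat s=s$ in case (L). In case (S), let $\hat s$ be the largest odd integer not exceeding $s$, so that $C_{\hat s}$ is square. Define

$$\Delta(r,s)=\Phi(\mathcal Z_r,\mathcal Z_{\hat s}),\qquad 2\ell-1\le r\le s\le2n-1.$$

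By Lemma 2.1, this number can be computed from $b_1,\dots,b_s$ by two small singular value decompositions.

**THEOREM 3.1.** *In both cases (L) and (S), for left and for right subspaces, and for each $\Phi$ in (3.1), the following hold.*

(a) *The lower bounds increase with $s$ to the true error:*

$$\Delta(r,r)\le\Delta(r,r+1)\le\dots\le\Delta(r,2n-1)=\Phi(\mathcal Z_r,\mathcal Z).$$

(b) *For $s\le2n-2$, the number $\Delta(r,s)$ is the infimum of $\Phi(\mathcal Z_r,\mathcal Z)$ over all triples $(K,M,y_1)$ that terminate at step $n$ and produce the given $b_1,\dots,b_s$.*

The proof introduces the entries of $B$ one at a time, moving each continuously to its value.

**LEMMA 3.2.** *Let $2\ell-1\le r<s$, with $s$ odd in case (S). Let $C(t)$ be $C_s$ with $b_s$ replaced by $\sqrt t$, $t>0$, and let $\mathcal Z(t)$ be its wanted singular subspace. Then all angles between $\mathcal Z_r$ and $\mathcal Z(t)$ are less than $\pi/2$. Moreover, $\Phi(\mathcal Z_r,\mathcal Z(t))$ is nondecreasing in $t$ in case (L) and nonincreasing in case (S).*

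*Proof.* Let $J=J(t)$ be $C(t)^TC(t)$ or $C(t)C(t)^T$, according to the side. Let $d$ be its order, $a_1,\dots,a_d$ its eigenvalues numbered from the wanted end, and $P(t)$ the orthogonal projector onto $\mathcal Z(t)$. Write its characteristic polynomial as $\pi\omega$, where $\pi(x)=\prod_{i\le\ell}(x-a_i)$.

Let $q$ be the characteristic polynomial of $J_r$ with the $\ell$ wanted zeros removed. The leading $d_r\times d_r$ block of $J$ is $J_r$ with a nonnegative number added to the last diagonal entry. By Lemma 2.2(i) and (ii), the vectors

$$z_i=q(J)\pi_i(J)e_1,\qquad \pi_i(x)=\frac{\pi(x)}{x-a_i},\qquad i=1,\dots,\ell,$$

form a basis of $\mathcal Z_r$. We fix $t=t_0$, keep this basis constant, and differentiate at $t_0$.

*Step 1: the derivative of the projector.* Let $E=e_de_d^T$. The entry $b_s$ is alone in its row if $s$ is odd, and alone in its column if $s$ is even. There are thus two situations.

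- For right subspaces with $s$ odd, and left subspaces with $s$ even, $J'=E$. Put $f(x)=1$.
- Otherwise $J(t)=DJ(1)D$ with $D=\operatorname{diag}(1,\dots,1,\sqrt t)$, so $J'=(EJ+JE)/(2t)$. Here $d_r<d$, and hence $e_d^Tz_i=0$. Put $f(x)=x/t_0$.

Let $R=(xI-J)^{-1}$. In the second situation, $e_d^TJRz_i=x\,e_d^TRz_i$. In both situations, Lemma 2.2(iii) therefore gives

$$z_i^TRJ'Rz_j=f(x)\,(e_d^TRz_i)(e_d^TRz_j)=\frac{\gamma^2F(x)}{(x-a_i)(x-a_j)},\qquad F=\frac{fq^2}{\omega^2}.$$

The derivative $P'$ is the sum of the residues of $RJ'R$ at $a_1,\dots,a_\ell$. Consequently,

$$z_i^TP'z_j=\gamma^2F[a_i,a_j]. \tag{3.2}$$

*Step 2: $F$ is monotone on an interval containing the wanted eigenvalues.* In case (L), let $\mu_1>\dots>\mu_{d_r}$ be the eigenvalues of $J_r$. The inequalities of Cauchy and Weyl give $\mu_i\le a_i$. If $d=\ell$, then $F=1$. Otherwise, for $x>a_{\ell+1}$,

$$\frac{q(x)}{\omega(x)}=\prod_{i=\ell+1}^{d_r}\frac{x-\mu_i}{x-a_i}\ \prod_{i=d_r+1}^{d}\frac1{x-a_i},$$

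and every factor is positive and nonincreasing. If $f$ is not constant, then $d>d_r$, and we combine $f$ with the last factor: $x/(x-a_d)^2$ is decreasing because $a_d\ge0$. Thus $F$ is positive and nonincreasing on $(a_{\ell+1},\infty)$.

In case (S), $C(t)$ is square and nonsingular. Let $\mu_1<\dots<\mu_k$ be the positive eigenvalues of $J_r$, where $k=\lceil r/2\rceil<d$. They are the eigenvalues of a leading principal submatrix of $C(t)^TC(t)$ if $r$ is odd, and of $C(t)C(t)^T$ if $r$ is even. Hence $\mu_i\ge a_i$. For $0<x<a_{\ell+1}$,

$$\left|\frac{q(x)}{\omega(x)}\right|=x^{\epsilon}\prod_{i=\ell+1}^{k}\frac{\mu_i-x}{a_i-x}\ \prod_{i=k+1}^{d}\frac1{a_i-x},$$

where $\epsilon=1$ if $J_r$ is singular and $\epsilon=0$ otherwise. These factors and $f$ are positive and nondecreasing. Thus $F$ is positive and nondecreasing on $(0,a_{\ell+1})$.

In both cases, $q(a_i)\ne0$ for $i\le\ell$.

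*Step 3: a nonnegative matrix of squared tangents.* Let $u_h$ be the unit eigenvectors of $J$, with first entries $u_{1h}$. Then $u_h^Tz_i=u_{1h}q(a_h)\pi_i(a_h)$. For $h\le\ell$ this vanishes unless $h=i$, and $\nu_i=|u_i^Tz_i|>0$. With $G=[\,z_1/\nu_1\ \cdots\ z_\ell/\nu_\ell\,]$ we obtain

$$G^TP(t_0)G=I,\qquad G^TG=I+N,\qquad N_{ij}=\frac1{\nu_i\nu_j}\sum_{h>\ell}\frac{u_{1h}^2\,q(a_h)^2\pi(a_h)^2}{(a_h-a_i)(a_h-a_j)}.$$

The first identity shows that all angles are less than $\pi/2$. Each unwanted eigenvalue lies on one side of all the wanted ones, so $N$ is entrywise nonnegative.

The squared tangents of the angles between $\mathcal Z_r$ and $\mathcal Z(t)$ are the eigenvalues of

$$A(t)=(G^TP(t)G)^{-1}G^TG-I.$$

We have $A(t_0)=N$ and $A'(t_0)=W(I+N)$, where $W=-G^TP'(t_0)G$. By (3.2) and Step 2, $W$ is entrywise nonnegative in case (L) and entrywise nonpositive in case (S). At $t_0$,

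$$\frac{d}{dt}\operatorname{tr}A^p=p\operatorname{tr}\big(N^{p-1}W(I+N)\big),\qquad \frac d{dt}\log\det(I+A)=\operatorname{tr}W.$$

Both derivatives have the asserted sign. Since $t_0$ was arbitrary, this proves the lemma for the last two choices in (3.1). Letting $p\to\infty$ proves it for the largest angle. ∎

*Proof of Theorem 3.1.* Let $s>r$. In case (L), as $t\to0$ the matrix $C(t)$ tends to $C_{s-1}$ bordered by a zero row or column. The $\ell$ largest singular values of this limit are separated from the others. Hence $\mathcal Z(t)\to\mathcal Z_{s-1}$, while $\mathcal Z(b_s^2)=\mathcal Z_s$. Lemma 3.2 gives $\Delta(r,s-1)\le\Delta(r,s)$.

In case (S), $\Delta(r,s-1)=\Delta(r,s)$ for even $s$. For $s=2m-1$,

$$C(t)^{-1}=\begin{bmatrix}B_{m-1}^{-1}&-\beta_{m-1}t^{-1/2}B_{m-1}^{-1}e_{m-1}\\0&t^{-1/2}\end{bmatrix}\longrightarrow\begin{bmatrix}B_{m-1}^{-1}&0\\0&0\end{bmatrix}\qquad(t\to\infty).$$

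Thus $\mathcal Z(t)\to\mathcal Z_{2m-3}$ on both sides. Lemma 3.2, applied between $t=b_s^2$ and $t=\infty$, again gives $\Delta(r,s-1)\le\Delta(r,s)$. This proves (a).

For (b), Lemma 2.1 allows any positive values of $b_{s+1},\dots,b_{2n-1}$, and by (a) it suffices to make $\mathcal Z$ tend to $\mathcal Z_{\hat s}$. In case (L), let all these entries tend to zero. In case (S), set the free $\beta_j$ equal to one and let the free $\alpha_j$ tend to infinity. The entries of $B^{-1}$ on and above the diagonal are $\pm\beta_i\cdots\beta_{j-1}/(\alpha_i\cdots\alpha_j)$, so $B^{-1}\to\operatorname{diag}(C_{\hat s}^{-1},0)$. ∎

**REMARK 3.3.** Let $\sigma_1$ and $\rho_1$ be the largest singular values of $B_k$ and $[\,B_k\ \ \beta_ke_k\,]$. The identity [15, (3.10)] and the inequality $\rho_1\le\lambda_1$ imply that the error $\theta$ of the leading right Ritz vector of $B_k$ satisfies

$$\sin^2\theta\ge1-\sigma_1^2/\rho_1^2. \tag{3.3}$$

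By Theorem 3.1(b), the bound $\theta\ge\Delta(2k-1,2k)$ is never weaker, and it uses the same data. Example 1 shows that it can be stronger by an unbounded factor.

For $K=I$, the $\mathcal Y_{2k-1}$ are the Ritz subspaces of the symmetric Lanczos method for $M$. They are invariant under shifts of $M$. Theorem 3.1(a) for these subspaces therefore applies to the Lanczos method for any real symmetric matrix.

### 3.2. Upper bounds

If $r\le s\le2n-3$, the entries $b_1,\dots,b_s$ alone give no nontrivial upper bound. Indeed, take $\alpha_n$ very large in case (L) or very small in case (S), and let $\beta_{n-1}\to0$. The largest error angle then tends to $\pi/2$.

Suppose now that $m$ steps have been run, where $\ell\le m\le n-2$, so that $b_1,\dots,b_{2m}$ are known. Let $\sigma_i$ be the singular values of $B_m$. We assume that a number $\tau>0$ is known with

$$\lambda_{\ell+1}^2\le\tau<\sigma_\ell^2\quad\text{in case (L)},\qquad \sigma_\ell^2<\tau\le\lambda_{\ell+1}^2\quad\text{in case (S)}. \tag{3.4}$$

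Let $T=B^TB$ and $T_m=B_m^TB_m$. Define polynomials by $p_{-1}=0$, $p_0=1$, and

$$\alpha_j\beta_jp_j(x)=(x-\alpha_j^2-\beta_{j-1}^2)p_{j-1}(x)-\alpha_{j-1}\beta_{j-1}p_{j-2}(x),$$

where $\alpha_0=\beta_0=0$. Put $\mathbf p(x)=(p_0(x),\dots,p_m(x))^T$ and $w_i=(\xi_i^TKy_1)^2$. With a suitable common sign of $\xi_i$ and $\eta_i$,

$$Y_{m+1}^TK\xi_i=\sqrt{w_i}\,\mathbf p(\lambda_i^2),\qquad X_m^TM\eta_i=\frac{\sqrt{w_i}}{\lambda_i}\,C_{2m}\mathbf p(\lambda_i^2). \tag{3.5}$$

Thus the two numbers $\lambda_i^2$ and $w_i$ determine the parts of both eigenvectors in the computed spaces.

To describe their possible values, introduce the computable function

$$h(x)=x-\beta_m^2-\alpha_m^2\beta_m^2\,e_m^T(xI-T_m)^{-1}e_m.$$

It increases from $-\infty$ to $+\infty$ between consecutive poles $\sigma_i^2$ and on the two outer intervals. Since $e_m^TT_m^{-1}e_m=\alpha_m^{-2}$, we have $h(0)=0$.

In case (L), put $\sigma_0=\infty$, $I_i=(\sigma_i^2,\sigma_{i-1}^2)$, and

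$$\kappa_-(x)=0,\qquad \kappa_+(x)=\frac{\tau\,h(x)\,(h(\tau)-h(x))}{x(x-\tau)\,h(\tau)}.$$

In case (S), put $\sigma_0=0$, $I_i=(\sigma_{i-1}^2,\sigma_i^2)$, and

$$\kappa_-(x)=\max\Big\{0,-\frac{h(x)}x\Big\},\qquad \kappa_+(x)=\frac{h(x)-h(\tau)}{\tau-x}.$$

Finally, let

$$\Omega_i=\left\{\left(x,\ \frac1{\|\mathbf p(x)\|^2+\kappa\,p_m(x)^2}\right):\ x\in I_i,\ \ \kappa_-(x)<\kappa<\kappa_+(x)\right\}.$$

**THEOREM 3.4.** *Fix $b_1,\dots,b_{2m}$, with $\ell\le m\le n-2$. Suppose that $\tau>0$ strictly separates $\sigma_1^2,\dots,\sigma_\ell^2$ from the other eigenvalues of $T_m$, lying on the unwanted side of $\sigma_\ell^2$. In case (L), suppose also that $h(\tau)>0$. (These conditions are implied by (3.4).) Consider all triples $(K,M,y_1)$ that terminate at step $n$, produce the given entries, and satisfy (3.4). For each $i\le\ell$, their pairs $(\lambda_i^2,w_i)$ form a dense subset of $\Omega_i$.*

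*Proof.* *Step 1: the unknown entries.* Let $T_*$ be the trailing block of $T$ of order $n-m-1$, and put

$$g(x)=\alpha_{m+1}^2+\alpha_{m+1}^2\beta_{m+1}^2\,e_1^T(xI-T_*)^{-1}e_1.$$

The spectral decomposition of $T_*$ gives

$$g(x)=c_0+\sum_{j=1}^{n-m-1}\frac{c_jx}{x-\vartheta_j},\qquad c_0,c_j>0,\qquad \vartheta_j>0\ \text{distinct}. \tag{3.6}$$

Here $c_0=g(0)$ is the Schur complement of $T_*$ in $B_*^TB_*$, where $B_*$ is the trailing block of $B$ of order $n-m$. This is why $c_0>0$.

Conversely, every function (3.6) occurs. A Jacobi matrix can have any distinct eigenvalues, with any positive numbers summing to one as the squared first entries of its unit eigenvectors [3]. Choose $T_*$ with eigenvalues $\vartheta_j$ and squared first entries proportional to $c_j\vartheta_j$. Border it with the diagonal entry $\sum_{j\ge0}c_j$ and the off-diagonal entry $(\sum_{j\ge1}c_j\vartheta_j)^{1/2}$. The result is positive definite, and we take its Cholesky factor as $B_*$.

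*Step 2: the gap condition.* By strict interlacing, (3.4) implies the separation assumed in the theorem. In case (L), $\tau I-T_m$ is then nonsingular with exactly $\ell$ negative eigenvalues. By additivity of inertia, $\lambda_{\ell+1}^2\le\tau$ holds if and only if the Schur complement of $\tau I-T_m$ in $\tau I-T$ is positive semidefinite.

This complement is an unreduced tridiagonal matrix with first diagonal entry $h(\tau)-\alpha_{m+1}^2$ and trailing block $\tau I-T_*$. If it is semidefinite, that trailing block is definite, by strict interlacing. Eliminating the trailing block, and reversing signs in case (S), shows that (3.4) is equivalent to

$$\begin{aligned}&\text{(L)}\quad \vartheta_j<\tau\ \text{ for all } j,\qquad g(\tau)\le h(\tau);\\ &\text{(S)}\quad \vartheta_j>\tau\ \text{ for all } j,\qquad g(\tau)\ge h(\tau).\end{aligned} \tag{3.7}$$

In case (L), this implies $h(\tau)\ge g(\tau)>0$.

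*Step 3: the eigenpairs.* Away from the poles,

$$\det(xI-T)=\det(xI-T_m)\,\det(xI-T_*)\,\big(h(x)-g(x)\big).$$

Under (3.7), $g$ is bounded and decreasing on each $I_i$, $i\le\ell$. The behavior of $h$ at the endpoints, together with $h(0)<g(0)$, shows that $h-g$ has exactly one zero in each $I_i$. By (3.4), these zeros are the wanted eigenvalues, so $\lambda_i^2\in I_i$.

Let $x=\lambda_i^2$. The last $n-m-1$ entries of $\psi_i/\sqrt{w_i}$ form the vector

$$p_m(x)\,\alpha_{m+1}\beta_{m+1}(xI-T_*)^{-1}e_1,$$

whose squared norm is $-g'(x)p_m(x)^2$. Therefore

$$g(x)=h(x),\qquad w_i^{-1}=\|\mathbf p(x)\|^2+\kappa\,p_m(x)^2,\qquad \kappa=-g'(x)>0. \tag{3.8}$$

*Step 4: inclusion in $\Omega_i$.* Write $v=h(x)$. In case (S), $g$ is strictly concave on $[0,\tau]$. Comparison with its tangent at $x$ gives

$$0<g(0)<v+\kappa x,\qquad h(\tau)\le g(\tau)<v-\kappa(\tau-x).$$

Together with $\kappa>0$, these are the inequalities $\kappa_-(x)<\kappa<\kappa_+(x)$.

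In case (L), put $\vartheta_0=0$ and $\tilde g(y)=g(1/y)=\sum_{j\ge0}c_j/(1-\vartheta_jy)$ for $0<y\le1/\tau$. At least two distinct $\vartheta_j$ occur, so the Cauchy-Schwarz inequality gives $2(\tilde g')^2<\tilde g\,\tilde g''$. Hence $1/\tilde g$ is strictly concave. Comparison with its tangent at $1/x$ gives

$$\frac1{h(\tau)}\le\frac1{g(\tau)}<\frac1v-\frac{x^2\kappa}{v^2}\Big(\frac1\tau-\frac1x\Big). \tag{3.9}$$

The inequality between the outer terms is $\kappa<\kappa_+(x)$.

*Step 5: density.* Let $x\in I_i$ and $\kappa_-(x)<\kappa<\kappa_+(x)$, and put $v=h(x)$. In case (L), $\kappa_+(x)>0$ forces $0<v<h(\tau)$. Define $g_*$ by

$$\frac1{g_*(z)}=\frac1v-\frac{x^2\kappa}{v^2}\Big(\frac1z-\frac1x\Big).$$

Then $g_*(z)=cz/(z-\vartheta)$ with $c,\vartheta>0$. As in (3.9), $\kappa<\kappa_+(x)$ says that $1/g_*(\tau)>1/h(\tau)$. Hence $\vartheta<\tau$ and $g_*(\tau)<h(\tau)$. Add a small $c_0$ and, if needed, further terms with small coefficients and poles in $(0,\tau)$. This gives functions satisfying (3.6) and (3.7) that tend to $g_*$ in $C^1[\tau,\infty)$.

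In case (S), let $g_*(z)=v-\kappa(z-x)$. Then $g_*(0)>0$ and $g_*(\tau)>h(\tau)$. As $\vartheta\to\infty$, the function $g_*(0)+\kappa\vartheta z/(z-\vartheta)$ tends to $g_*$ in $C^1[0,\tau]$. Adding small terms with poles in $(\tau,\infty)$ again gives admissible functions tending to $g_*$.

In both cases $g_*(x)=h(x)$ and $g_*'(x)=-\kappa$, and $x$ is a simple zero of $h-g_*$. By (3.8), the corresponding pairs $(\lambda_i^2,w_i)$ converge to the prescribed point of $\Omega_i$. Lemma 2.1 realizes each of them by a triple $(K,M,y_1)$. ∎

**COROLLARY 3.5.** *Assume (3.4) and $\ell\le m\le n-2$. Let $Z$ be a given matrix with orthonormal columns, and put*

$$\begin{aligned}\mathcal S&=\operatorname{range}(Y_{m+1}Z),& \varphi(x)&=\|Z^T\mathbf p(x)\|^2 &&\text{on the right},\\ \mathcal S&=\operatorname{range}(X_mZ),& \varphi(x)&=\|Z^TC_{2m}\mathbf p(x)\|^2/x &&\text{on the left}.\end{aligned}$$

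*For $i\le\ell$, the angle $\theta^{(i)}$ between $\mathcal S$ and the $i$th eigenvector on the same side satisfies*

$$\inf_x\frac{\varphi(x)}{\|\mathbf p(x)\|^2+\kappa_+(x)p_m(x)^2}\ \le\ \cos^2\theta^{(i)}\ \le\ \sup_x\frac{\varphi(x)}{\|\mathbf p(x)\|^2+\kappa_-(x)p_m(x)^2}, \tag{3.10}$$

*where $x$ ranges over the points of $I_i$ with $\kappa_-(x)<\kappa_+(x)$. Neither bound can be improved using only $b_1,\dots,b_{2m}$, $n$, and (3.4).*

*If $\dim\mathcal S=\ell$ and $1-\varepsilon_i^2$ denotes the left side of (3.10), the largest angle between $\mathcal S$ and $\mathcal Z$ satisfies*

$$\sin\theta_{\max}\le(\varepsilon_1^2+\dots+\varepsilon_\ell^2)^{1/2}. \tag{3.11}$$

*This bound is at most $\sqrt\ell$ times the supremum of $\sin\theta_{\max}$ over the problems consistent with the same information.*

*Proof.* By (3.5), $\cos^2\theta^{(i)}=w_i\varphi(\lambda_i^2)$. This is a continuous function on $\Omega_i$, so Theorem 3.4 gives (3.10) and its optimality. The last two claims follow from

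$$\max_i\sin^2\theta^{(i)}\le\sin^2\theta_{\max}\le\sum_{i\le\ell}\sin^2\theta^{(i)}.\qquad∎$$

**REMARK 3.6.** Each bound in (3.10) is a one-dimensional optimization of a rational function. The projection of $\Omega_i$ on the $x$-axis is an eigenvalue enclosure of Lehmann type [1, 8]. For $\kappa_-=0$, the inequality $w_i\le\|\mathbf p(\lambda_i^2)\|^{-2}$ is the classical bound by the Christoffel function. The error bounds come from the joint region for $\lambda_i^2$ and $w_i$, which uses both (3.4) and the positive definiteness of $K$ and $M$.

**REMARK 3.7.** The largest principal angle is a metric. With this choice of $\Phi$, Theorem 3.1 gives

$$\Delta(r,s)\le\theta_{\max}(\mathcal Z_r,\mathcal Z)\le\Delta(r,s)+\theta_{\max}(\mathcal Z_{\hat s},\mathcal Z).$$

The lower bound is thus accurate as soon as the later subspace is much better than the earlier one. Under (3.4), the last term can be bounded by (3.11).

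### 3.3. The linear response eigenvalue problem

Let

$$\mathbf H=\begin{bmatrix}0&M\\K&0\end{bmatrix},\qquad \mathbf K=\begin{bmatrix}K&0\\0&M\end{bmatrix},\qquad \mathbf x_i^\pm=\frac1{\sqrt2}\begin{bmatrix}\xi_i\\\pm\eta_i\end{bmatrix}.$$

Then $\mathbf H\mathbf x_i^\pm=\pm\lambda_i\mathbf x_i^\pm$. Algorithm 3 of [15] forms Ritz vectors $\mathbf v_{i,k}^\pm$ in the same way from the singular vectors of $B_k$. We measure angles in the $\mathbf K$-inner product. In case (S), the wanted eigenvalues lie in the interior of the spectrum of $\mathbf H$.

**COROLLARY 3.8.** *In either case (L) or (S), let $\mathcal V_k=\operatorname{span}\{\mathbf v_{i,k}^\pm:i\le\ell\}$ for $k\ge\ell$. Then $\Phi(\mathcal V_k,\mathcal V_m)$ is nondecreasing in $m\ge k$ and equals the true error of $\mathcal V_k$ at $m=n$. The same holds for the angle between $\mathbf v_{1,k}^+$ and $\mathbf v_{1,m}^+$.*

*Proof.* The space $\mathcal V_k$ is the $\mathbf K$-orthogonal sum of $\mathcal Y_{2k-1}$ and $\mathcal X_{2k-1}$, placed in the two blocks. Its angles with $\mathcal V_m$ are the right angles and the left angles taken together, so Theorem 3.1(a) gives the first claim.

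In case (L), the wanted left and right singular vectors of every $B_k$ for $\ell=1$ can both be chosen positive, by the Perron-Frobenius theorem. In case (S), the same holds after multiplication by $D=\operatorname{diag}(1,-1,1,\dots)$, because $DB_k^{-1}D$ is nonnegative. The cosine of the angle between $\mathbf v_{1,k}^+$ and $\mathbf v_{1,m}^+$ is therefore the mean of the left and right cosines. Both are nonincreasing in $m$. ∎

Under (3.4), equation (3.5) expresses the inner product of $\mathbf x_i^\pm$ with any vector in the computed space as a function of $(\lambda_i^2,w_i)$. Optimization over $\Omega_i$ gives the best bounds for these eigenvectors as well.

## 4. Examples

The following examples are calculated by hand.

*Example 1.* Let $b_1=\dots=b_{2m}=1$, with $m\ge2$ and $\ell=1$, in case (L). The singular values of $B_m$ and $C_{2m}$ are

$$\sigma_j=2\cos\frac{j\pi}{2m+1},\qquad \rho_j=2\cos\frac{j\pi}{2m+2}.$$

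Their leading right singular vectors have entries proportional to $\sin\frac{(2j-1)\pi}{2m+1}$, $j\le m$, and $\sin\frac{(2j-1)\pi}{2m+2}$, $j\le m+1$. To first order, the difference of these vectors samples $u\cos u/(2m)$ on $(0,\pi)$. This function is not a multiple of $\sin u$, so the lower bound $\Delta(2m-1,2m)$ has exact order $1/m$. The bound (3.3) has order $m^{-3/2}$.

Now let $\tau\downarrow\rho_2^2$. Since $h(\rho_j^2)=0$, we have $h(\tau)\downarrow0$. The admissible $x$ in (3.10) tend to $\rho_1^2$, and $\kappa_+$ tends to zero. The upper bound for the error of $\mathcal Y_{2m-1}$ therefore also tends to $\Delta(2m-1,2m)$.

In contrast, the residual norm of this Ritz vector is asymptotic to $\sqrt2\,\pi m^{-3/2}$, and $\sigma_1^2-\rho_2^2\sim3\pi^2/m^2$. The Davis-Kahan bound for the tangent, which is their quotient, grows like $\sqrt{2m}/(3\pi)$. In this limit, the same information determines an error of order $1/m$, while the residual bound diverges.

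*Example 2.* The restriction to square matrices in case (S) is necessary. Given $b_1,\dots,b_{2k}$ with $k<n$, Theorem 3.1(b) shows that the error of $\mathcal Y_{2k-1}$ can be arbitrarily small. Its largest angle with $\mathcal Y_{2k}$ is a fixed positive number, because the eigenvectors of $C_{2k}^TC_{2k}$ have nonzero last entries. That angle is therefore not a lower bound.

*Example 3.* Theorem 3.1 does not hold for arbitrary nested trial spaces. For

$$\begin{bmatrix}2&0&2\\0&3&0\\2&0&3\end{bmatrix},$$

the leading Ritz vectors from $\operatorname{span}\{e_1\}$ and $\operatorname{span}\{e_1,e_2\}$ are $e_1$ and $e_2$. Their angle is $\pi/2$, although $e_1$ is not orthogonal to the leading eigenvector.

Nor can the group of wanted Ritz vectors be replaced by one of its non-extreme members. Let $T$ be the Jacobi matrix with diagonal $(3,3,3,4,3)$ and unit off-diagonal entries, and let $B$ be its Cholesky factor. The right Ritz vectors for the second largest Ritz values at steps 2 and 4 are proportional to

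$$(T-4I)e_1=(-1,1,0,0,0)^T\qquad\text{and}\qquad(1,1,0,-1,0)^T,$$

the latter with Ritz value $4$. They are orthogonal. However, $\lambda_2^2>4$ by strict interlacing, so the first is not orthogonal to the second eigenvector.

## 5. Conclusions

The square and rectangular matrices of the wGKL algorithms provide lower bounds for the errors of their own extreme Ritz subspaces. The bounds hold on both sides and at both ends of the spectrum, with square comparison matrices at the lower end. They need no spectral information and cannot be improved from the computed bidiagonal entries. One known point in the gap also gives optimal two-sided bounds for each wanted eigenvector.

Three questions remain. We have proved Theorem 3.1 for the measures in (3.1), and do not know whether it holds for every unitarily invariant norm of the tangents. For $\ell>1$, the supremum of the sine of the largest angle is determined here only within a factor $\sqrt\ell$. Finally, the effect of rounding errors and loss of orthogonality on these bounds has not been analyzed.
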